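# Flexible Covariate Adjustments for Any Square-Integrable Statistic in Randomized Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the propensity score is known, estimates of the average treatment effect can be adjusted for covariates by flexible and possibly misspecified methods, and are efficient if the method is consistent (Rothe, 2020). This paper extends that result from one linear statistic to every statistic with finite variance $\sigma^2$. No influence function, stability condition or entropy condition is needed. The statistic is computed on subsamples that omit at least a fraction $\epsilon$ of the data, and is corrected with cross-fitted outcome models that must be bounded in mean square. The adjusted estimator has exactly the expectation of the original statistic. For fixed $\epsilon$ and a fixed order of correction, it is within $O(\delta\sigma)$ of an oracle version, where $\delta$ is the worst-case regression error of the models relative to their limit. If the limit is correct and $\delta\le\epsilon/12$, its variance exceeds the finite-sample efficiency bound by at most $\delta^2\sigma^2/\epsilon$, plus a term that decays exponentially in the order of correction. No estimator with the same expectation can improve the order $\delta^2/\epsilon$ in the worst case.

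JEL Classification: C13, C14, C21

Keywords: *Covariate adjustment, randomized experiment, finite-sample efficiency, nonregular estimators, U-statistics.*

## 1. INTRODUCTION

Most randomized experiments record pre-treatment covariates, and using them can improve precision considerably. For the average treatment effect, it is well understood how to do this safely. Rothe (2020, Theorem 1) shows that the efficient influence function (EIF) estimator behaves like an average of independent terms if the fitted outcome regression converges uniformly to some limit and satisfies an entropy condition. The limit may be wrong, and the convergence may be arbitrarily slow. If the limit is right, the estimator is efficient.

Analysts compute much more than average effects, however. They report test statistics that are degenerate under the null, estimated policy thresholds, estimates that follow model selection, and predictions of machine learning algorithms. The influence function of such a statistic may be zero, may not exist, or may be unknown. The usual theory then says nothing about how to use the covariates. One can feed adjusted outcomes into the same procedure, but this generally changes its bias.

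In this paper, we show that Rothe's conclusions extend to every statistic with finite variance $\sigma^2$. We evaluate the statistic on subsamples that omit at least a fraction $\epsilon$ of the data, and apply the EIF correction to its arguments, up to $L$ at a time. The outcome models in the correction are fitted on separate units and must be bounded in mean square. Let $\delta$ be their regression error, in the worst case over the functions of an observation on which the statistic depends. We obtain three finite-sample results.

First, the adjustment leaves the expectation of the statistic exactly unchanged. For fixed $\epsilon$ and $L$, the adjusted estimator equals an oracle version up to a remainder of order $\delta\sigma$, even if the models are misspecified. This is the extension of Rothe's Theorem 1.

Second, suppose that the models have the correct limit and $\delta\le\epsilon/12$. Then the variance exceeds the smallest variance of any estimator with the same expectation by at most $\delta^2\sigma^2/\epsilon$, plus a term exponentially small in $L$. The bound does not involve the complexity of the statistic.

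Third, the order $\delta^2/\epsilon$ is optimal in the worst case, among all estimators with the same expectation.

For the average treatment effect, our estimator is a cross-fitted EIF estimator. That sample splitting removes the entropy condition in this case is known (Wager et al., 2016; Chernozhukov et al., 2018; see also Wu and Gagnon-Bartsch, 2018). Mou et al. (2022) give finite-sample bounds for linear functionals, Velez (2026) allows many folds, and Fava (2026) allows nonregular scores. These papers study averages of fitted scores. Asymptotically linear estimators can be adjusted by projecting their influence function (Robins et al., 1994; Zhang et al., 2008). The results closest to ours concern U-statistics of fixed order: see Mao (2018), Escanciano and Terschuur (2022) and, in a semi-supervised setting that includes degenerate kernels, Kim et al. (2024). Spiess (2025) characterizes average effect estimators with a given bias. To our knowledge, no earlier result gives an unbiased and efficient adjustment of a general statistic.

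We borrow several tools. The efficiency bound is of the type introduced by Barankin (1949). That averaging over subsamples damps high-order terms is familiar from bagging (Bühlmann and Yu, 2002; Buja and Stuetzle, 2006). Higher-order corrections go back to Robins et al. (2008), and the use of separate samples for separate nuisance factors to Newey and Robins (2018). We truncate an alternating series with the binomial smoothing of Efron and Thisted (1976) and Orlitsky et al. (2016). Our lower bound adapts the construction of Robins and Ritov (1997).

Section 2 describes the setup and the estimator, and Section 3 contains the main results. Sections 4 and 5 verify the assumptions for parametric and nonparametric outcome models. Section 6 concludes, and the Appendix contains the proofs.

## 2. SETUP

This section introduces the model, gives an efficiency bound for general statistics, and defines the estimator.

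**2.1. Model.** The data are i.i.d. copies $Z_1,\dots,Z_n$ of $Z=(X,T,Y)\sim P$, consisting of covariates, a binary treatment and an outcome. The propensity score $\pi(x)=P(T=1|X=x)$ is known and lies in $[c,1-c]$ for some $c>0$.

The analyst has a statistic $F(z_1,\dots,z_m)$ of $m\le n$ observations. We take $F$ to be symmetric, which can be arranged by averaging over orderings. Write
$$\theta=\mathbb E F(Z_1,\dots,Z_m),\qquad \sigma^2=\operatorname{Var}F(Z_1,\dots,Z_m).$$
We seek an estimator with expectation $\theta$ and small variance. Whatever parameter $F$ is meant to estimate, such an estimator has the same bias as $F$. Both $F$ and $m$ may vary with $n$.

The case studied by Rothe (2020) is the Horvitz–Thompson statistic
$$F=\frac1m\sum_{j=1}^m W_jY_j,\qquad W=\frac{T-\pi(X)}{\pi(X)(1-\pi(X))},\tag{2.1}$$
for which $\theta$ is the average treatment effect $\tau$.

**2.2. Efficiency Bounds.** Let $H\subset L^2(P)$ consist of the functions $(t-\pi(x))h(x)$. Randomization gives them mean zero. The orthogonal projection onto $H$ is
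$$\Pi f(z)=(t-\pi(x))\{\mathbb E(f|T=1,X=x)-\mathbb E(f|T=0,X=x)\}.$$
For a function of several observations, let $\Pi_j$ apply $\Pi$ to the $j$th argument, and let $\Pi_S=\prod_{j\in S}\Pi_j$. Put
$$F^*=\prod_{j=1}^m(I-\Pi_j)F=\sum_{S\subset\{1,\dots,m\}}(-1)^{|S|}\Pi_SF.\tag{2.2}$$
Let $\theta^*$ be the average of $F^*$ over all subsets of $m$ of the $n$ units, and let $V_n^*=\operatorname{Var}(\theta^*)$.

**Proposition 1.** *Let $\sigma^2<\infty$, and let $G(Z_1,\dots,Z_n)$ have finite variance under $P$. Suppose that $G$ has the same expectation as $F$ under every distribution with propensity score $\pi$ and a bounded density with respect to $P$. Then $\operatorname{Var}(G)=V_n^*+\mathbb E(G-\theta^*)^2$.*

Thus $V_n^*$ is a finite-sample efficiency bound. The estimator $\theta^*$ attains it, but depends on $P$. For (2.1), we have $V_n^*=V_{\rm eff}/n$, where $V_{\rm eff}$ is the bound of Hahn (1998).

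**2.3. Some Existing Estimators.** Let $\mu(t,x)=\mathbb E(Y|T=t,X=x)$ and
$$\psi_i(\mu)=W_i\{Y_i-(1-\pi(X_i))\mu(1,X_i)-\pi(X_i)\mu(0,X_i)\}.$$
This is $(I-\Pi)(WY)$ evaluated at $Z_i$, and the EIF estimator is $\hat\tau=n^{-1}\sum_i\psi_i(\hat\mu)$. Rothe (2020) assumes that $\hat\mu$ converges uniformly to some $\bar\mu$, with stochastic error $a_n$ and bias $b_n$. Under a bracketing entropy bound of order $c_nu^{-\alpha}$ at radius $u$, with $0<\alpha<2$, he shows that
$$\sqrt n(\hat\tau-\tau)=\frac1{\sqrt n}\sum_{i=1}^n(\psi_i(\bar\mu)-\tau)+O_P(c_n^{1/2}a_n^{1-\alpha/2})+O_P(b_n).\tag{2.3}$$

For an asymptotically linear statistic, the analogous method subtracts an estimate of the projection of its influence function. This is not enough in general. For example, let $F$ be the average of $W_iY_iW_jY_j$ over pairs, which is unbiased for $\tau^2$. At $\tau=0$ its influence function vanishes, so there is nothing to subtract. Yet its variance on $n$ units is $\operatorname{Var}(WY)^2/\binom n2$, while $V_n^*=V_{\rm eff}^2/\binom n2$.

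**2.4. The Adjusted Estimator.** An *outcome model* is a probability kernel $Q$ that assigns to each $(t,x)$ a distribution $Q_{t,x}$ on the space of observations. It is meant to approximate the law of $Z$ given $T=t$ and $X=x$. It defines the operator
$$\Pi_Qf(z)=(t-\pi(x))\Big(\int f\,dQ_{1,x}-\int f\,dQ_{0,x}\Big).$$
For every $Q$, this operator maps constants to zero, and its output has mean zero.

Choose $\epsilon\in(0,1)$, an order of correction $L\ge1$, and a pilot sample size $n_0\ge0$ such that
$$m\le(1-\epsilon)N,\qquad N=n-Ln_0.\tag{2.4}$$
Split the data into a main sample of size $N$ and $L$ pilot samples of size $n_0$. Apply the same fitting method to each pilot sample to obtain outcome models $\hat Q_1,\dots,\hat Q_L$.

For $|S|\le L$, define $\hat\Pi_S$ by applying one of the operators $\Pi_{\hat Q_l}$ to each argument in $S$, with different arguments receiving different models, and averaging over all such assignments. Let $\hat\Pi_\emptyset=I$. The adjusted statistic is
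$$\hat F=\sum_{|S|\le L}(-1)^{|S|}w_{|S|}\,\hat\Pi_SF,\tag{2.5}$$
where
$$w_s=\Pr(M\ge s),\qquad M-1\sim{\rm Binomial}(L-1,\,1-e^{-\epsilon/2}).$$
Our estimator $\hat\theta$ is the average of $\hat F$ over all subsets of $m$ units of the main sample, and then over the splits generated by all orderings of the data.

Formula (2.5) is a truncated, feasible version of (2.2). Errors in the outcome models compound across the arguments of $F$, and averaging over subsets offsets this growth. The weights make the truncation error exponentially small. Note that $w_0=w_1=1$.

For (2.1), let $\hat Q_{t,x}$ be a point mass at $(x,t,\hat\mu(t,x))$. All terms with $|S|\ge2$ then vanish, and $\hat\theta$ is the cross-fitted EIF estimator averaged over splits.

## 3. THEORETICAL RESULTS

We state our results for real-valued statistics. They extend to statistics with values in a separable Hilbert space, such as fitted functions, by summing the squared bounds over coordinates.

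**3.1. Regularity Conditions.** The first assumption names a space $\mathcal G$ of functions of one observation through which $F$ uses the data.

**Assumption 1.** *We have $\sigma^2<\infty$, and one of the following holds. (a) $\mathcal G$ is a finite-dimensional space of square-integrable functions that contains the constants, and $F$ is a finite sum of products $g_1(z_1)\cdots g_m(z_m)$ with $g_j\in\mathcal G$. (b) $F$ depends on each $z_j$ only through a function $U(z_j)$, and $\mathcal G$ consists of all square-integrable functions of $U$.*

Only the finite variance is a restriction, since (b) always holds with $U(z)=z$. A smaller $\mathcal G$ makes the next assumption weaker. For (2.1), we take $\mathcal G={\rm span}\{1,WY\}$.

Let $\hat Q$ be a model fitted on a pilot sample that is independent of $Z$. Let $\bar Q$ be a nonrandom outcome model, to be thought of as its limit.

**Assumption 2.** *There is a finite $\kappa$ such that, for $Q\in\{\hat Q,\bar Q\}$, $t\in\{0,1\}$ and all $f\in\mathcal G$,*
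$$\mathbb E\Big(\int|f|\,dQ_{t,X}\Big)^2\le\kappa^2\,\mathbb Ef(Z)^2.$$

We measure the error of the fitting method by
$$\delta^2=\sup_{f\in\mathcal G,\ \operatorname{Var}f(Z)\le1}\mathbb E\big(\Pi_{\hat Q}f(Z)-\Pi_{\bar Q}f(Z)\big)^2.\tag{3.1}$$
For each $f$, this is a mean squared error for the regression of the transformed outcome $f(Z)$ on treatment and covariates. The supremum is outside the expectation, so no entropy restriction is implied. In particular, $\hat Q$ can be a discrete distribution on the pilot observations.

For (2.1) with $\operatorname{Var}(WY)>0$, Assumption 2 says that $\hat\mu$ and $\bar\mu$ have finite second moments. In that case $\delta^2$ is at most a constant times $\sum_t\mathbb E(\hat\mu(t,X)-\bar\mu(t,X))^2$.

**3.2. Estimation with General Statistics.** Let $\bar\theta$ be the oracle estimator obtained by using $\bar Q$ in place of every fitted model. It is a U-statistic with a nonrandom kernel. For (2.1), it equals $n^{-1}\sum_i\psi_i(\bar\mu)$.

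**Theorem 1.** *Suppose that Assumptions 1–2 hold, and put $C=L\sum_{s=0}^L(2\kappa/\epsilon)^s$. Then $\mathbb E\hat\theta=\mathbb E\bar\theta=\theta$, both estimators have variance at most $C^2\sigma^2$, and*
$$\hat\theta-\theta=(\bar\theta-\theta)+R,\qquad \mathbb ER=0,\qquad \mathbb ER^2\le C^2\delta^2\sigma^2.\tag{3.2}$$

The constant does not depend on $F$, $m$ or $n$, and $\bar Q$ need not be correct. For fixed $L$, $\epsilon$ and $\kappa$, misspecification therefore causes no bias and cannot slow the rate of convergence, whatever that rate is. If $\delta\to0$, however slowly, $(\hat\theta-\theta)/\sigma$ and $(\bar\theta-\theta)/\sigma$ have the same limit laws. These need not be normal.

When the statistic is asymptotically linear, the models only have to converge for one function.

**Corollary 1.** *Suppose that Assumptions 1–2 hold with $P,\bar Q,L,\epsilon,\kappa$ fixed and $n/m$ bounded. Write $F=\theta+m^{-1}\sum_j\varphi(Z_j)+r$ for a fixed $\varphi\in\mathcal G$ with mean zero. Put $\delta_\varphi^2=\mathbb E(\Pi_{\hat Q}\varphi-\Pi_{\bar Q}\varphi)^2$. Then*
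$$\sqrt n(\hat\theta-\theta)=\frac1{\sqrt n}\sum_{i=1}^n(\varphi-\Pi_{\bar Q}\varphi)(Z_i)+O_P\big(\delta_\varphi+(m\,\mathbb Er^2)^{1/2}\big).$$

The analyst does not need to know $\varphi$. For (2.1) we have $r=0$, and the corollary is (2.3) with the root mean squared error of $\hat\mu$ as remainder. Our proofs treat each split separately. Keeping two complementary splits and conditioning on the fitted regression therefore also gives the known remainder $O_P(a_n+b_n)$, with rates evaluated at sample size $n/2$, under Rothe's uniform convergence assumption alone.

**3.3. Efficiency.** We now suppose that the limit of the models is correct for the covariates that they use.

**Assumption 3.** *There is a function $v$ such that $\pi(x)$ and $\hat Q_{t,x}$ depend on $x$ only through $v(x)$, and $\bar Q_{t,x}$ is the law of $Z$ given $T=t$ and $v(X)=v(x)$.*

The operator $\Pi^v=\Pi_{\bar Q}$ is then the orthogonal projection onto the space $H^v$ of functions $(t-\pi(x))h(v(x))$. Define $\theta^v$ and $V_n^v$ like $\theta^*$ and $V_n^*$, with $\Pi^v$ in place of $\Pi$. Projection and averaging reduce variance, so $V_n^v\le\sigma^2$. The main case is $v(x)=x$, where $\bar Q$ is the true conditional law and $V_n^v=V_n^*$.

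**Theorem 2.** *Suppose that Assumptions 1–3 hold. Then $\operatorname{Var}(\hat\theta)=V_n^v+\mathbb E(\hat\theta-\theta^v)^2$. If $\delta\le\epsilon/12$, then*
$$\mathbb E(\hat\theta-\theta^v)^2\le\Big(\frac{\delta}{\sqrt\epsilon}+\frac2\epsilon e^{-\epsilon L/4}\Big)^2\sigma^2.\tag{3.3}$$

Take $v(x)=x$ and fix any $\epsilon$. If $\delta\to0$ and $L\to\infty$, then
$$\operatorname{Var}(\hat\theta)=V_n^*+o(\sigma^2),\tag{3.4}$$
uniformly over all statistics that satisfy Assumption 1 with the given $\mathcal G$.

The omitted share of the data can also vanish. Suppose that $\delta\le\delta_n$ for a known $\delta_n\to0$ when $n_0=\lfloor\sqrt n\rfloor$. Choose $\epsilon=\max\{12\delta_n,n^{-1/4}\}$ and $L=\lceil8\epsilon^{-1}\log n\rceil$. Then (3.4) holds, and (2.4) permits $m/n\to1$.

**3.4. Optimality of the Remainder.** For the average effect, the relative excess variance of a cross-fitted estimator is of order $\delta^2$. The extra factor $1/\epsilon$ in (3.3) is the price of allowing general statistics, and no method can avoid it.

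**Theorem 3.** *Let $n\ge4$, $3n/4\le m\le n$, $\epsilon=\max\{1-m/n,1/n\}$ and $\delta\in(0,1)$. There are a statistic $F$, a space $\mathcal G$, a nonrandom outcome model, and a finite family of distributions on a finite sample space with $\pi=1/2$, such that:*

*(i) Under each member of the family, Assumptions 1–3 hold with $v(x)=x$, and the error (3.1) of the model equals $\delta$.*

*(ii) If $G(Z_1,\dots,Z_n)$ has the same expectation as $F$ under all distributions on this sample space with $\pi=1/2$, then under some member of the family*
$$\operatorname{Var}(G)-V_n^*\ge\frac1{20}\min\Big\{1,\frac{\delta^2}{\epsilon}\Big\}\sigma^2.$$

A nonrandom model needs no pilot data, so $L$ can be arbitrarily large. For $m<n$ and $\delta\le\epsilon/12$, Theorems 2 and 3 thus match up to a factor of 20. The case $m=n$ shows that omitting some data is necessary: without it, a uniform guarantee like (3.4) requires $\delta=o(n^{-1/2})$.

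**3.5. Computation.** The estimator only requires evaluating $F$ on subsamples in which at most $L$ observations are replaced by draws from the outcome models. It is an integral of $F$ against a signed measure with total variation at most $(1+2m)^L$. A Monte Carlo average of $B$ draws has the same expectation, and adds at most $(1+2m)^{2L}\sup F^2/B$ to the variance. For bounded statistics and fixed $L$, polynomially many evaluations therefore make the simulation error smaller than any given power of $1/n$. The cost grows quickly with $L$, and we do not claim that high orders are practical.

## 4. PARAMETRIC COVARIATE ADJUSTMENTS

Suppose that $Y$ has conditional density $p(y|t,x)$ with respect to a $\sigma$-finite measure $\nu$. The analyst fits a density $\hat q(y|t,x)$, for example from a parametric family, with limit $\bar q$. Both vanish wherever $p$ does. Let $\hat Q_{t,x}$ keep $(x,t)$ fixed and draw $y$ from $\hat q$, and define $\bar Q$ likewise.

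**Corollary 2.** *Suppose that $\sup_{t,x}\mathbb E\int(\hat q^2+\bar q^2)/p\,d\nu\le A<\infty$. Then Assumption 2 holds with $\mathcal G=L^2(P)$ and $\kappa^2=A/c$, and*
$$\delta^2\le\sup_{t,x}\mathbb E\int\frac{(\hat q-\bar q)^2}{p}\,d\nu.$$

This covers every statistic with finite variance, including those that use the covariates themselves, such as estimated treatment rules.

Suppose in particular that $Y$ is binary, $\mu$ is bounded away from zero and one, and $\hat\mu$ takes values in $[0,1]$. Then $A$ is bounded, and $\delta^2$ is at most a constant times $\sup_{t,x}\mathbb E(\hat\mu-\bar\mu)^2$. Rothe's uniform convergence assumption then implies $\delta\to0$ as $n_0\to\infty$. In this setting, that assumption alone yields the oracle expansion for all square-integrable statistics, and yields (3.4) if $\bar\mu=\mu$ and $L\to\infty$.

## 5. NONPARAMETRIC COVARIATE ADJUSTMENTS

No outcome density is needed if imputations are drawn from the data. Let $\pi$ be constant, and partition the covariate space into finitely many cells. Let $p_0$ be the smallest probability of a combination of cell and treatment arm, ignoring cells of probability zero.

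Let $\hat Q_{t,x}$ be the empirical distribution of the pilot observations that have treatment $t$ and lie in the cell of $x$. If either arm of that cell is empty, use the empirical distribution of the whole pilot sample for both arms, so that no adjustment is made there.

**Corollary 3.** *(i) Let $v(x)$ be the cell of $x$, and let $\bar Q$ be as in Assumption 3. For every $P$, Assumptions 2–3 hold with $\mathcal G=L^2(P)$, $\kappa^2=1+1/c$ and $\delta^2\le2/(n_0p_0)$. Hence, if $\epsilon$ is fixed, $L\to\infty$ and $n_0p_0\to\infty$, then $\operatorname{Var}(\hat\theta)\le(1+o(1))\sigma^2$ uniformly over all square-integrable statistics.*

*(ii) Suppose in addition that $P$ and $\mathcal G$ are fixed, and that the cell averages of every square-integrable function of $X$ converge to it in mean square. If the restriction of $\Pi$ to $\mathcal G$ is compact, then (3.4) holds uniformly over all statistics satisfying Assumption 1. If $n/m$ is bounded, compactness is also necessary for this uniform conclusion.*

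Part (i) extends to all statistics the familiar property that linear regression adjustment does no harm in large samples.

Part (ii) requires no smoothness. Its conditions on the partition hold, for example, if $X$ has a density bounded away from zero on $[0,1]^d$ and the cells are cubes of side $h$, with $h\to0$ and $n_0h^d\to\infty$. For statistics that use only treatments and outcomes, take $U=(T,Y)$. Compactness then holds if, within each arm, the joint law of $(X,Y)$ has a square-integrable density with respect to the product of its marginals, because the conditional expectation operator is then Hilbert–Schmidt. This includes all outcomes with finitely many values.

## 6. CONCLUSIONS

The robustness of flexible covariate adjustment does not depend on the linearity of the difference in means. With a known propensity score, any statistic with finite variance can be adjusted without changing its expectation. If the outcome models are bounded and consistent in the sense of Section 3, the adjusted statistic attains the finite-sample efficiency bound up to a vanishing fraction of its original variance. Some data must be omitted from each evaluation of the statistic, and our bounds give the optimal order of the resulting trade-off. We do not provide confidence intervals for general statistics, and faster computation remains open.

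## A. PROOFS

**A.1. Preliminaries.** Write $\|\cdot\|$ for the $L^2$ norm under the joint law of all variables involved, including the pilot samples. Let $\mathcal G_0$ be the mean-zero part of $\mathcal G$. The Hoeffding (1948) decomposition is
$$F=\theta+\sum_{\emptyset\ne J\subset\{1,\dots,m\}}f_{|J|}(Z_J),\qquad \sigma^2=\sum_{k=1}^m\binom mk\|f_k\|^2,$$
where $f_k$ is symmetric and integrates to zero in each argument. Under Assumption 1, $f_k$ lies in the Hilbert tensor product $\mathcal G_0^{\otimes k}$.

By Assumption 2 and $\pi(1-\pi)\le1/4$, the operator $\Pi_{\hat Q_l}$ maps $\mathcal G_0$ to square-integrable functions of $Z$ and the $l$th pilot sample, with norm at most $\kappa$. The same bound holds for $\Pi_{\bar Q}$. The difference $D_l=\Pi_{\hat Q_l}-\Pi_{\bar Q}$ has norm $\delta$. Taking $f=1$ shows that $\kappa\ge1$.

In each product that defines $\hat\Pi_S$, different arguments use independent pilot samples. Such a product is therefore a tensor product of operators, and its norm is at most the product of their norms. The iterated integrals converge absolutely almost surely and agree with this tensor product. In case (a) of Assumption 1, this holds because $F$ is a finite sum of products. In case (b), apply Assumption 2 and Tonelli's theorem to $|F|$ one argument at a time, and use the density of finite sums of products.

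Since the operators annihilate constants, $\hat\Pi_Sf_{|J|}(Z_J)=0$ unless $S\subset J$. Hence
$$\hat F=\theta+\sum_{J\neq\emptyset}(\hat{\mathcal A}_{|J|}f_{|J|})(Z_J),\qquad \hat{\mathcal A}_k=\sum_{S\subset\{1,\dots,k\},\,|S|\le L}(-1)^{|S|}w_{|S|}\hat\Pi_S.\tag{A.1}$$
Given the pilot samples, $\hat{\mathcal A}_kf_k$ is symmetric and integrates to zero in each argument. Let $\bar{\mathcal A}_k$ be the same operator with $\bar Q$ in place of the fitted models.

**Lemma 1.** *Let $g_k$ be functions of $k$ observations and the pilot samples that are symmetric in the $k$ observations, integrate to zero in each of them, and satisfy $\|g_k\|\le\beta_k\|f_k\|$. Average $\sum_{J\ne\emptyset}g_{|J|}(Z_J)$ over all subsets of $m$ main units, and then over any fixed collection of splits. The result has mean zero and second moment at most $\sigma^2\max_ke^{-\epsilon k}\beta_k^2$.*

*Proof.* For one split, the average is $\sum_{\emptyset\ne J\subset\{1,\dots,N\}}\gamma_{|J|}g_{|J|}(Z_J)$, where
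$$\gamma_k=\binom mk\Big/\binom Nk\le(m/N)^k\le e^{-\epsilon k}.$$
Given the pilot samples, the terms are centered and orthogonal. The second moment is therefore $\sum_k\binom mk\gamma_k\|g_k\|^2$, which satisfies the bound. Jensen's inequality handles the average over splits. □

**A.2. Proof of Proposition 1.** Let $u$ be bounded, with mean zero and $\Pi u=0$. For small $|a|$, the distribution $P_a$ with density $1+au$ relative to $P$ has propensity score $\pi$. Every term of (2.2) with $S\ne\emptyset$ is a product of $T_j-\pi(X_j)$ and a factor free of $(T_j,Y_j)$, for some $j$. It thus has mean zero under $P_a$. So $G$ and $\theta^*$ have the same expectation under $P_a$, that is,
$$\mathbb E\Big[(G-\theta^*)\prod_{i=1}^n(1+au(Z_i))\Big]=0.$$
Comparing powers of $a$ shows that $G-\theta^*$ has mean zero and is orthogonal to $\sum_{|J|=k}u^{\otimes k}(Z_J)$ for every $k$.

Centering and $I-\Pi$ are continuous and preserve boundedness. The functions $u$ are therefore dense in the mean-zero part of $H^\perp$. By polarization, the $u^{\otimes k}$ span a dense subspace of its symmetric $k$th tensor power, which contains $(I-\Pi)^{\otimes k}f_k$. As $\theta^*-\theta$ is a linear combination of the sums $\sum_{|J|=k}((I-\Pi)^{\otimes k}f_k)(Z_J)$, it is orthogonal to $G-\theta^*$. □

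**A.3. Proof of Theorem 1.** For $|S|=s$, we have $\|\hat\Pi_S\|\le\kappa^s$. Replacing one factor at a time shows that $\hat\Pi_S$ differs from its $\bar Q$ version by at most $s\delta\kappa^{s-1}$ in norm. Since $0\le w_s\le1$,
$$\|\hat{\mathcal A}_k\|,\ \|\bar{\mathcal A}_k\|\le\sum_{s=0}^L\binom ks\kappa^s,\qquad \|\hat{\mathcal A}_k-\bar{\mathcal A}_k\|\le L\delta\sum_{s=0}^L\binom ks\kappa^s.$$
The inequality $(\epsilon k/2)^s/s!\le e^{\epsilon k/2}$ gives $e^{-\epsilon k/2}\binom ks\le(2/\epsilon)^s$. All claims now follow from (A.1) and Lemma 1, applied with $g_k$ equal to $\hat{\mathcal A}_kf_k$, to $\bar{\mathcal A}_kf_k$, and to their difference. □

**A.4. Proof of Corollary 1.** The adjustment is linear in $F$. The statistic $r$ has mean zero and satisfies Assumption 1, so by Theorem 1 its adjusted version has norm at most $C\|r\|$.

For one split, the adjusted linear part is the main-sample average of $\varphi-L^{-1}\sum_l\Pi_{\hat Q_l}\varphi$. Given the pilot samples, its difference from the main-sample average of $\varphi-\Pi_{\bar Q}\varphi$ is a mean of independent centered terms. That difference has second moment at most $\delta_\varphi^2/N$. Average over splits and use $N\ge m$. □

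**A.5. Proof of Theorem 2.** The difference $\hat\theta-\theta^v$ is a finite sum of square-integrable terms, each of which lies in $H^v$ as a function of some unit $i$. The estimator $\theta^v$ is annihilated by $\Pi_i^v$ for every $i$. The two are therefore orthogonal, which gives the variance identity. We prove (3.3) in three steps.

*Step 1: Expansion around the limit.* Substitute $\Pi_{\hat Q_l}=\Pi^v+D_l$ into (A.1). For $|S|\le L$, let $D_S$ be defined like $\hat\Pi_S$ but from the operators $D_l$, so that $\|D_S\|\le\delta^{|S|}$. A uniformly random assignment of distinct models remains uniform when restricted to a subset. Hence $\hat\Pi_{S'}=\sum_{S\subset S'}D_S\Pi^v_{S'\setminus S}$.

Let $\Lambda_S=\sum_{j\le k,\,j\notin S}\Pi_j^v$. This is a sum of commuting orthogonal projections, so it is self-adjoint with spectrum in $\{0,\dots,k\}$. The sum of all products of $s$ of these projections is $\binom{\Lambda_S}{s}$. Collecting terms gives
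$$\hat{\mathcal A}_k=\sum_{|S|\le L}(-1)^{|S|}D_S\,q_{|S|}(\Lambda_S),\qquad q_r(j)=\sum_{s\ge0}(-1)^sw_{r+s}\binom js.\tag{A.2}$$

*Step 2: The truncation error.* Clearly $q_r(0)=w_r$. We claim that, for integers $j\ge1$ and $r\ge0$,
$$|q_r(j)|\le\eta\,3^re^{\epsilon j/4},\qquad \eta=\frac2\epsilon e^{-\epsilon L/4}.\tag{A.3}$$
The formula for partial alternating sums of binomial coefficients gives
$$q_r(j)=\mathbb E\Big[(-1)^{M-r}\binom{j-1}{M-r}\Big],$$
where a coefficient with negative lower index is zero.

Put $\rho=e^{\epsilon/4}$, and let $\langle\cdot\rangle$ denote the average over the complex circle $|u|=\rho$. By Cauchy's formula, $\binom{j-1}{a}=\langle u^j(u-1)^{-a-1}\rangle$ for every integer $a$. The binomial variable $M-1$ has success probability $1-\rho^{-2}$, so
$$\mathbb E(1-u)^{-(M-1)}=\Big(\frac{1-u/\rho^2}{1-u}\Big)^{L-1}.$$
Consequently,
$$q_r(j)=-\Big\langle u^j(1-u)^{r-2}\Big(\frac{1-u/\rho^2}{1-u}\Big)^{L-1}\Big\rangle.$$
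On the circle, $u/\rho^2=1/\bar u$, so the ratio in parentheses has modulus $1/\rho$. Also $|1-u|\le1+\rho\le3$ and $\langle|1-u|^{-2}\rangle=1/(\rho^2-1)$. Hence
$$|q_r(j)|\le3^r\rho^{j-L}\frac{\rho}{\rho^2-1}=\frac{3^r\rho^{j-L}}{2\sinh(\epsilon/4)},$$
which proves (A.3).

*Step 3: Operator bounds.* The projection onto the null space of $\Lambda_S$ is $E_S=\prod_{j\le k,\,j\notin S}(I-\Pi_j^v)$. In (A.2), separate this null space from its orthogonal complement. This gives
$$\hat{\mathcal A}_k-(I-\Pi^v)^{\otimes k}=\mathcal B_k+\mathcal C_k,$$
where
$$\mathcal B_k=\sum_{1\le|S|\le L}(-1)^{|S|}w_{|S|}D_SE_S,\qquad \mathcal C_k=\sum_{|S|\le L}(-1)^{|S|}D_S\,q_{|S|}(\Lambda_S)(I-E_S).$$

By Assumption 3, the output of $D_SE_S$ lies in $H^v$ in the arguments in $S$, and is orthogonal to $H^v$ in the others. The terms of $\mathcal B_k$ thus have orthogonal ranges, and
$$\|\mathcal B_k\|^2\le(1+\delta^2)^k-1\le k\delta^2e^{k\delta^2}.$$
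Since $\delta^2\le\epsilon/2$, it follows that $e^{-\epsilon k}\|\mathcal B_k\|^2\le k\delta^2e^{-\epsilon k/2}\le\delta^2/\epsilon$.

By (A.3), the spectral theorem and $3\delta\le\epsilon/4$,
$$\|\mathcal C_k\|\le\eta\,e^{\epsilon k/4}(1+3\delta)^k\le\eta\,e^{\epsilon k/2}.$$

Averaging $\prod_j(I-\Pi_j^v)F$ over subsets of the main sample and over all splits gives $\theta^v$. Lemma 1 with $g_k=(\mathcal B_k+\mathcal C_k)f_k$ now yields (3.3). □

**A.6. Proof of Theorem 3.** Let $X$ be uniform on $\{1,\dots,K\}$, and let $T$ be a fair coin independent of $(X,Y)$. For $b\in\{-\delta,\delta\}^K$, let $P_b$ be the distribution under which $Y\in\{-1,1\}$ has conditional mean $b_X$. Let $P_0$ be the distribution with conditional mean zero, and take its conditional law as the outcome model $Q$.

Put $u=(2T-1)Y$, $\mathcal G={\rm span}\{1,u\}$ and $k=\lfloor1/(2\epsilon)\rfloor$. Then $1/(4\epsilon)\le k\le n/2\le m$. Let $F$ be the average of $\prod_{j\in J}u(Z_j)$ over all sets $J$ of $k$ of the $m$ observations, and let $F_n$ be the same average over all $n$ observations.

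Under $P_b$, the function $u$ has mean zero and variance one, $\Pi u=(2T-1)b_X$, and $\Pi_Qu=0$. This proves (i). It also shows that
$$\theta=0,\qquad\sigma^2=\binom mk^{-1},\qquad V_n^*=(1-\delta^2)^k\binom nk^{-1}.$$

Under $P_0$, we have $\theta^*=F_n$. The orthogonality shown in Section A.2 therefore gives $\mathbb E_0(GF_n)=\mathbb E_0F_n^2=\binom nk^{-1}$.

Let $\Gamma^2$ be the average over $b$ of $\mathbb E_bG^2=\operatorname{Var}_b(G)$. On the event that $X_1,\dots,X_n$ are distinct, the uniform mixture of the $P_b^n$ coincides with $P_0^n$. The complementary event has probability at most $n^2/K$, and on it the mixture is at least $(1-\delta)^nP_0^n$. Apply the Cauchy–Schwarz inequality on both events and use $|F_n|\le1$:
$$\binom nk^{-1}=\mathbb E_0(GF_n)\le\Gamma\Big\{\binom nk^{-1/2}+(1-\delta)^{-n/2}nK^{-1/2}\Big\}.$$
So $\max_b\operatorname{Var}_b(G)\ge\binom nk^{-1}-o(1)$ as $K\to\infty$, uniformly in $G$.

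Finally, $\epsilon\le1/4$ and $k\le n/2$ imply
$$\binom mk\Big/\binom nk=\prod_{i<k}\Big(1-\frac{n-m}{n-i}\Big)\ge(1-2\epsilon)^k\ge\frac14.$$
Therefore
$$\frac{\binom nk^{-1}-V_n^*}{\sigma^2}\ge\frac{1-e^{-\delta^2/(4\epsilon)}}4\ge\frac{1-e^{-1/4}}4\min\Big\{1,\frac{\delta^2}\epsilon\Big\}.$$
The last constant exceeds $1/20$, so (ii) holds for large $K$. □

**A.7. Proof of Corollary 2.** By the Cauchy–Schwarz inequality,
$$\Big(\int|f|\,d\hat Q_{t,x}\Big)^2\le\mathbb E(f^2|t,x)\int\frac{\hat q^2}{p}\,d\nu,$$
and likewise for $\bar Q$. Averaging over the pilot sample and $X$ gives Assumption 2.

Next, put $e_t(x)=\int f\,d(\hat Q_{t,x}-\bar Q_{t,x})$. Then $e_t^2\le\mathbb E(f^2|t,x)\int(\hat q-\bar q)^2/p\,d\nu$. Moreover,
$$\mathbb E\big[(\Pi_{\hat Q}f-\Pi_{\bar Q}f)^2\,\big|\,X,\hat Q\big]=\pi(1-\pi)(e_1-e_0)^2\le\pi e_1^2+(1-\pi)e_0^2.$$
Taking expectations for centered $f$ gives the bound on $\delta$. □

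**A.8. Proof of Corollary 3.** (i) Assumption 3 holds by construction. Condition on the cells and treatments of the pilot units. In a cell with both arms occupied, Jensen's inequality bounds the second moment of $\int|f|\,d\hat Q_{t,x}$ by $\mathbb E(f^2|t,v)$. The average of this over $X$ is at most $\|f\|^2/c$, and the same bound holds for $\bar Q$. Cells with an empty arm contribute at most $\|f\|^2$ in total. This gives Assumption 2.

Now consider a cell with $K_1$ treated and $K_0$ untreated pilot units. If both counts are positive, the conditional mean squared error of $\Pi_{\hat Q}f$ in that cell is at most
$$\frac{\pi\operatorname{Var}(f|1,v)}{K_1}+\frac{(1-\pi)\operatorname{Var}(f|0,v)}{K_0}.$$
The counts are binomial, so $\mathbb E(\mathbf 1\{K_t>0\}/K_t)\le2\,\mathbb E(1/(K_t+1))\le2/(n_0p_0)$. If an arm is empty, the error is $-\Pi^vf$, and this has probability at most $2e^{-n_0p_0}\le2/(n_0p_0)$. Summing over cells,
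$$\|\Pi_{\hat Q}f-\Pi^vf\|^2\le\frac2{n_0p_0}\big\{\mathbb E\operatorname{Var}(f|T,v(X))+\|\Pi^vf\|^2\big\}\le\frac{2\operatorname{Var}f}{n_0p_0}.$$
Theorem 2 and $V_n^v\le\sigma^2$ give the last claim of (i).

(ii) Let $\zeta$ be the norm of $\Pi-\Pi^v$ on $\mathcal G_0$. We have $\Pi^v=\Pi^v\Pi$, and $\Pi^v$ converges strongly to the identity on $H$. Strong convergence of contractions is uniform on compact sets, so compactness of $\Pi$ on $\mathcal G$ implies $\zeta\to0$. Now apply Theorem 2 with the identity in place of $v$ and the true conditional law as $\bar Q$. The error (3.1) is then at most $\{2/(n_0p_0)\}^{1/2}+\zeta\to0$, which proves (3.4).

Conversely, take $F=m^{-1}\sum_jf(Z_j)$ with $f\in\mathcal G_0$. By the variance identity in Theorem 2,
$$\operatorname{Var}(\hat\theta)-V_n^*\ge V_n^v-V_n^*=\frac{\|(\Pi-\Pi^v)f\|^2}n,\qquad\sigma^2=\frac{\|f\|^2}m.$$
If $n/m$ is bounded and (3.4) holds uniformly, then $\zeta\to0$. The restriction of $\Pi$ to $\mathcal G$ is then a norm limit of operators of finite rank, and hence compact. □
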